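\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\title{Degree-Sorted Bidirectional Search on Scale-Free Networks:\\
Exact Shortest Paths for Almost All Pairs\\ in Subpolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced bidirectional Breadth-First Search finds a shortest path between two random vertices of a scale-free Chung-Lu graph in time $n^{1/2+o(1)}$. We study how much preprocessing is needed to do better. Our results concern Chung-Lu graphs and Geometric Inhomogeneous Random Graphs with power-law exponent $\tau\in(2,3)$, and endpoints chosen uniformly at random.

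If the adjacency lists are sorted by degree, a bidirectional search that uses no index finds an \emph{exact} shortest path in time $\exp((\log\log n)^4)$ with high probability. For unsorted lists and every $0<\gamma\le(\tau-2)/2$, preprocessing time $n^{1-\gamma+o(1)}$ and query time $n^{\gamma+o(1)}$ suffice, again with high probability. The second algorithm also has constant additive error on every graph and every pair. For randomly ordered lists, this tradeoff is optimal among all algorithms that read the edges they output, and it has a jump. With preprocessing time polynomially below $n^{(4-\tau)/2}$, queries still take time $n^{1/2-o(1)}$. At this threshold the query time drops to $n^{(\tau-2)/2+o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bidirectional search connects two vertices $s_0$ and $s_1$ by growing a Breadth-First Search (BFS) tree around each of them until the trees touch~\cite{pohl}. In the worst case this is no faster than a single BFS. On networks with heavy-tailed degrees it is much faster, and random graph models explain why. For power-law exponent $\tau\in(2,3)$, Borassi and Natale~\cite{kadabra} proved a runtime of $n^{(4-\tau)/2+o(1)}$ in models without geometry, and Bl\"asius et al.~\cite{hyperbolic} proved a sublinear bound for hyperbolic random graphs.

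Our starting point is the work of Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller~\cite{cerf}. By balancing the two searches after every vertex, they find a shortest path between random endpoints in time $n^{1/2+o(1)}$, and a path with at most one extra hop in time $n^{(\tau-2)/(\tau-1)+o(1)}$. They prove this for Chung-Lu graphs and argue informally that it extends to Geometric Inhomogeneous Random Graphs (GIRGs). They also observe that a single vertex of very large degree accounts for much of the cost. This raises two questions. How much of that long adjacency list does the search need? And when one graph serves many queries, how cheaply can the needed part be prepared in advance?

Previous guarantees for power-law graphs with preprocessing are either approximate or need a superlinear index. Landmark labelings~\cite{pll} are exact for all pairs, and the bounds proved for them are polynomial per vertex~\cite{zyg}. The oracle of Chen et al.~\cite{cstw} has stretch~3 and superlinear size. WormHole, by Basu et al.~\cite{wormhole}, accesses $o(n)$ adjacency lists of a Chung-Lu graph in advance and $n^{o(1)}$ more per query. Its error bound holds for all pairs, but it is an additive $O(\log\log n)$, which is the order of a typical distance. Mao~\cite{mao} prunes a bidirectional search by degree and obtains a factor of $41/32$, with query time $n^{\Theta(1/\log\log n)}$ after preprocessing time $O(n^{2-1/\log\log n})$. Polynomial lower bounds for algorithms without preprocessing appear in~\cite{wormhole} and, for homogeneous random graphs, in~\cite{alon}.

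We show that for almost all pairs one needs neither an approximation nor a large index. The first theorem assumes only that each list is sorted by decreasing degree. This takes linear time to arrange and leaves the size of the representation unchanged.

\begin{theorem}\label{thm:sorted}
Let $\G$ be a Chung-Lu graph or a GIRG with $n$ vertices and exponent $\tau\in(2,3)$, stored with degree-sorted adjacency lists, and let $s_0,s_1$ be uniformly random vertices. With high probability, $\textnormal{Top-BFS}(\G,s_0,s_1)$ takes time at most $\exp((\log\log n)^4)$ and returns a shortest path, or correctly reports that there is no path.
\end{theorem}

The relevant part of the sorted order can be computed while reading only a polynomially small fraction of the graph. We can also add a check that bounds the error on every input.

\begin{theorem}\label{thm:tradeoff}
Fix $\tau\in(2,3)$ and $0<\gamma\le(\tau-2)/2$, and let $r$ be the least positive integer with $(\tau-2)^r\le2\gamma$. There are a randomized preprocessing algorithm and a query algorithm, working on adjacency lists in arbitrary order, with the following properties.
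\begin{enumerate}[label=(\roman*)]
\item On every graph and for all $s_0,s_1$, the query returns a path of length at most $\dist(s_0,s_1)+2r$, or correctly reports that there is no path.
\item On a Chung-Lu graph or a GIRG with exponent $\tau$, and for uniformly random $s_0,s_1$, with high probability the preprocessing takes time $n^{1-\gamma+o(1)}$, the query takes time $n^{\gamma+o(1)}$, and its answer is exact.
\end{enumerate}
\end{theorem}

Neither the exponents nor the range of $\gamma$ can be improved by an algorithm that reads each edge of its output in some adjacency list. Define
\[
\theta(\mu)=\begin{cases}1/2&\text{if }0\le\mu<(4-\tau)/2,\\ 1-\mu&\text{if }(4-\tau)/2\le\mu<1.\end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $\G$ be a Chung-Lu graph or a GIRG with exponent $\tau\in(2,3)$ whose adjacency lists are in independent, uniformly random orders. For $0\le\mu<1$ and $0\le\nu<\theta(\mu)$ there is $c>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm reads at most $n^\mu$ list entries, then receives uniformly random vertices $s_0,s_1$, and then reads at most $n^\nu$ further entries. With probability at least $c$, the vertices $s_0,s_1$ are connected and every shortest path between them contains an edge that the algorithm has not read.
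\end{theorem}

So for such algorithms, when they must succeed with high probability, $\theta(\mu)$ is the optimal query exponent at every preprocessing exponent $\mu\in[(4-\tau)/2,1)$. On Chung-Lu graphs the same holds for all $\mu\in[0,1)$, because the exact algorithm of~\cite{cerf} attains $1/2$. For example, let $\tau=2.4$. Preprocessing time $n^{0.79}$ does not improve the exponent of balanced BFS at all, whereas $n^{0.8+o(1)}$ lowers the query time to $n^{0.2+o(1)}$.

\paragraph{Scope of the guarantees}
The exact algorithm of~\cite{cerf} is exact on every input. Our algorithms are exact with high probability over the graph and the endpoints. On arbitrary inputs they return a path whenever one exists, and the second one obeys Theorem~\ref{thm:tradeoff}(i). The lower bound allows unlimited computation and memory, but it does not cover data structures with a separate oracle for testing adjacency. All results are asymptotic, and we report no experiments.

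\paragraph{Proof idea}
Put $\beta=\tau-2$, and say that a vertex of expected degree about $n^a$ has \emph{height} $a$. Its highest neighbors have height about $a/\beta$, until the largest height in the graph is reached. Building short paths by climbing in this way is a classical idea~\cite{chunglu,reittu,bkl}, and so is searching towards high degrees~\cite{adamic}. In the configuration model, climbing underlies the limit law for distances~\cite{hhz}. For truncated degrees it also underlies the description of a shortest path by van der Hofstad and Komj\'athy~\cite[Theorem~1.15]{ultrasmall}, the closest structural result known to us.

We need to show that climbing loses not even one hop, also in the presence of geometry. We use an exchange argument. Define the \emph{load} of a path as $1-\beta$ times the sum of its heights. Path counting shows that every short path between the endpoints has load at least $1-o(1)$. Next, the height that climbing reaches in $j$ steps is at least the load of any path of length $j$ from the same endpoint, up to a small error. It exceeds that load by a definite margin if the path ever steps to a neighbor far down a sorted list. In that case the two climbs reach heights that sum to more than~1, and vertices of such heights are adjacent with constant probability. Hence some shortest path consists of two climbs and one edge between them (Theorem~\ref{thm:structure}).

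For Theorem~\ref{thm:tradeoff}, a query can afford to scan the lists of vertices of height up to $\gamma$. The best neighbors of higher vertices have height at least $\gamma/\beta$. We find those edges in advance from their upper ends, whose lists have total length $n^{1-\gamma+o(1)}$. For Theorem~\ref{thm:lower}, we show that for a constant fraction of pairs the load has almost no slack. This fixes the heights along \emph{every} shortest path, and forces the algorithm to find one of a few edges hidden in long lists.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algorithms} gives the algorithms. Section~\ref{sec:models} defines the models and derives the properties we use. Section~\ref{sec:proofs} proves exactness, the runtime bounds and the lower bound, in that order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

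We write \emph{whp} for ``with probability $1-o(1)$''. Logarithms are natural, and inequalities are meant for large $n$. The constants $c,C>0$ may depend on the model and may change between occurrences. The endpoints $s_0,s_1$ are independent of each other and of the graph. Put
\[
\beta=\tau-2,\qquad h=\frac1{\tau-1},\qquad\text{so that}\qquad h+\beta h=1\quad\text{and}\quad\frac\beta2<\beta h<\frac12<h.
\]
The search has depth $L$ and branching factor $K$, where
\[
L=\lceil(\log\log n)^{5/4}\rceil,\qquad K=\lceil\exp((\log\log n)^{5/2})\rceil .
\]
Define $\eps,\kappa,\Delta$ by $n^\eps=\log^2n$, $n^\kappa=K$ and $\Delta=2L\eps$. We will often use that
\begin{equation}\label{eq:scales}
\eps\le\Delta=o(\kappa)\qquad\text{and}\qquad L\kappa=o(1).
\end{equation}

\subsection{Concentration inequalities}

\begin{theorem}[Chernoff bounds, {\cite[Theorem~1.1]{dp}}]\label{thm:chernoff}
If $Z$ is a sum of independent indicator variables, then $\pr(Z<\E[Z]/2)\le e^{-\E[Z]/8}$, and $\pr(Z>t)\le2^{-t}$ for all $t>2e\E[Z]$.
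\end{theorem}

\section{Algorithms}\label{sec:algorithms}

The vertex set is $[n]$ and adjacency lists are arrays, so a degree or a given list entry can be read in constant time. A list is \emph{degree-sorted} if it is ordered by decreasing degree, with ties broken by label. We assume $s_0\ne s_1$, since the other case is trivial.

\subsection{The degree-sorted search}

Algorithm~\ref{alg:top} uses two subroutines. $\textsc{Top}(v)$ returns the first $K$ entries of the degree-sorted list of $v$, or all entries if there are fewer. $\textsc{Adj}(u,v)$ tests whether $uv$ is an edge. On degree-sorted lists the first takes time $O(K)$, and the second is a binary search.

\begin{algorithm}[H]
\caption{$\textnormal{Top-BFS}(\G,s_0,s_1)$}\label{alg:top}
\begin{algorithmic}[1]
\For{$b\in\{0,1\}$}
\State run a BFS from $s_b$ to depth $L$, using $\textsc{Top}(v)$ as the neighborhood of $v$
\State let $S_b$ be the set of vertices reached, and $\dep_b$ their depth
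\EndFor
\If{$\textsc{Adj}(u,v)$ holds for some $(u,v)\in S_0\times S_1$}
\State choose such a pair minimizing $\dep_0(u)+\dep_1(v)$
\State\Return the two tree paths joined by $uv$, with any cycles removed
\EndIf
\State\Return $\textsc{Fallback}(s_0,s_1)$
\end{algorithmic}
\end{algorithm}

\textsc{Fallback} runs an ordinary BFS from each endpoint, switching sides after every list entry, until one of them reaches the other endpoint or exhausts its component. It is always exact. If the endpoints are disconnected, its time is linear in the number of edges of the smaller component.

\subsection{Sublinear preprocessing}\label{sec:prep}

For unsorted lists, set $D=n^{\gamma/\beta}/K^L$ and call a vertex a \emph{hub} if its degree is at least $D$. Algorithm~\ref{alg:prep} computes for each vertex $v$ a list $I(v)$ of adjacent hubs. Only the nonempty lists are stored, in a balanced search tree.

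\begin{algorithm}[H]
\caption{$\textnormal{Preprocess}(\G,D)$}\label{alg:prep}
\begin{algorithmic}[1]
\For{$\lceil nK/D\rceil$ independent trials}
\State choose a uniformly random vertex and, if it has any, a uniformly random neighbor $u$
\State mark $u$ if $\deg(u)\ge D$
\EndFor
\For{each marked $u$, by decreasing degree with ties broken by label}
\State append $u$ to $I(v)$ for every neighbor $v$ of $u$
\EndFor
\end{algorithmic}
\end{algorithm}

A query runs Algorithm~\ref{alg:top} with modified subroutines. If $|I(v)|\ge K$, then $\textsc{Top}(v)$ returns the first $K$ entries of $I(v)$. Otherwise it reads and sorts the whole list of $v$. The test $\textsc{Adj}(u,v)$ succeeds if $u\in I(v)$ or $v\in I(u)$.

\subsection{Checking the answer}\label{sec:check}

If line~6 of Algorithm~\ref{alg:top} produces a path, of length $\ell$ say, the query algorithm of Theorem~\ref{thm:tradeoff} checks it as follows. It grows full BFS balls around $s_0$ and $s_1$ one layer at a time. As in~\cite{kadabra}, it always expands the outer layer with the smaller sum of degrees. If the balls meet, it returns the path through a common vertex, which is a shortest path. If they are still disjoint once their radii sum to at least $\ell-2r-1$, then $\dist(s_0,s_1)\ge\ell-2r$, and it returns the original path. This proves Theorem~\ref{thm:tradeoff}(i).

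\section{Graph Models}\label{sec:models}

We use the models of~\cite{chunglu,girg} in the form adopted in~\cite{cerf}.

\begin{definition}
Give the vertices i.i.d.\ weights $W_v$ with density $\Theta(w^{-\tau})$ on $[1,\infty)$. In a \emph{Chung-Lu graph}, pairs $uv$ become edges independently given the weights, with probability $p_{uv}(W_u,W_v)=\Theta(\min\{1,W_uW_v/n\})$.

In a \emph{GIRG} with constants $d\in\mathbb N$ and $\alpha>1$, the vertices also receive independent uniform positions $\xi_v$ on the $d$-dimensional unit torus. Given weights and positions, pairs become edges independently with probability
\[
p_{uv}(W_u,W_v,\xi_u,\xi_v)=\Theta\Big(\min\Big\{1,\frac{W_uW_v}{n\|\xi_u-\xi_v\|^d}\Big\}^{\alpha}\Big).
\]
\end{definition}

We treat both models together by giving all vertices of a Chung-Lu graph the same position. Both have the following properties, with uniform constants.
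\begin{enumerate}[label=(P\arabic*)]
\item For all weights and every fixed $\xi_u$, the average of $p_{uv}$ over $\xi_v$ is $\Theta(\min\{1,W_uW_v/n\})$.
\item If $W_uW_v\ge n$, then $p_{uv}\ge c$ for all positions.
\end{enumerate}
For GIRGs, (P1) is \cite[Lemma~4.2 and Theorem~7.3]{bkl}, and (P2) holds because the torus has bounded diameter. We need one more published result.

\begin{theorem}[{\cite[Theorems~2.2 and~2.3]{bkl}}]\label{thm:bkl}
In both models with $\tau\in(2,3)$, whp the largest component has $\Omega(n)$ vertices and average distance $O(\log\log n)$, and all other components have at most $(\log n)^{O(1)}$ vertices.
\end{theorem}

Since $L=\omega(\log\log n)$, Markov's inequality shows that whp
\begin{equation}\label{eq:dichotomy}
\begin{gathered}
\text{either }\dist(s_0,s_1)\le L,\text{ or the endpoints are disconnected}\\
\text{and one of them lies in a component of size }(\log n)^{O(1)}.
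\end{gathered}
\end{equation}

\subsection{Basic properties of Chung-Lu graphs and GIRGs}

The \emph{height} of $v$ is $a(v)=\log W_v/\log n\ge0$. The first lemma collects properties that hold for all vertices at once. We call a graph with these properties \emph{typical}.

\begin{lemma}\label{lem:typical}
Whp the following hold for all vertices $u$ and all real $x$.
\begin{enumerate}[label=\textnormal{(T\arabic*)}]
\item If $x\ge0$, the vertices of height at least $x$ have total weight at most $n^{1-\beta x+\eps}$. In particular there are at most $n^{1-(1+\beta)x+\eps}$ of them, and all heights are at most $h+\eps$.
\item If $u$ is not isolated, then $n^{a(u)-\eps}\le\deg(u)\le n^{a(u)+\eps}$.
\item At most $n^{\max\{a(u)-\beta x,0\}+\eps}$ neighbors of $u$ have height at least $x$.
\item If $x\ge0$ and $y=\min\{a(u)-\beta x,\,1-(1+\beta)x\}\ge\eps$, then at least $n^{y-\eps/4}$ neighbors of $u$ have height at least $x$.
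\item If two sets $A,B$ have at least $\log^{3/2}n$ vertices each, and $a(v)+a(v')\ge1$ for all $v\in A$ and $v'\in B$, then some edge joins $A$ to $B$.
\item Any two vertices of height at least $\beta h+\eps$ have a common neighbor of height at least $h-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp all weights are at most $n$. The vertices of weight at least $w$ have expected total weight $O(nw^{-\beta})$. Apply Markov's inequality to each of the $O(\log n)$ powers of two $w\in[1,n]$, with failure probability $O(\log^{-2}n)$ each. Rounding $n^x$ down gives (T1).

Condition on $W_u\le n$ and $\xi_u$. For $w\ge1$, the number of neighbors of $u$ of weight at least $w$ is a sum of independent indicators. By (P1), its mean is $O(W_uw^{-\beta})$ and $\Omega(\min\{W_uw^{-\beta},nw^{-1-\beta}\})$. For a fixed power of two $w$, Theorem~\ref{thm:chernoff} gives the bounds in (T2)--(T4), with any constant factor to spare, except with probability $e^{-\Omega(\log^2n)}$. Here the lower bound in (T2) is trivial if $W_u\le\log^2n$. Take a union bound over $u$ and $w$, and round $n^x$. For $x<0$, (T3) follows from (T2).

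For (T5), condition on all weights and positions, and pass to disjoint subsets of size $k=\lfloor\frac12\log^{3/2}n\rfloor$. By (P2), the failure probability is at most $n^{2k}(1-c)^{k^2}=o(1)$.

For (T6), condition on the weights and positions of the two vertices. By (P2), each other vertex independently has height at least $h-\eps$ and is adjacent to both with probability $\Omega(n^{\eps-1})$. So a given pair fails with probability $e^{-\Omega(\log^2n)}$.
\end{proof}

For a path $v_0,v_1,\dots$, define the \emph{load} of its first $j$ steps as
\[
\sigma_j=(1-\beta)\sum_{k=1}^ja(v_k),\qquad\sigma_0=0.
\]

\begin{lemma}\label{lem:count}
Whp $a(s_0),a(s_1)\le\eps$ and the following hold for $s\in\{s_0,s_1\}$ and all $1\le j\le L$.
\begin{enumerate}[label=\textnormal{(C\arabic*)}]
\item Every path of length $j$ from $s_0$ to $s_1$ has $\sigma_{j-1}\ge1-\Delta$.
\item Every path $s=v_0,\dots,v_j$ has $\beta a(v_j)\le\sigma_{j-1}+\Delta$.
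\item For every $x\ge0$, the last vertices of the paths of length $j$ from $s$ with $\sigma_j\le x$ have total weight at most $n^{x+\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp the endpoints are distinct and have weight at most $\log^2n$, and no weight exceeds $n$. Fix distinct $s_0,s_1$. Given the weights, integrate the positions along a sequence of distinct vertices, starting from its last vertex. By (P1),
\begin{equation}\label{eq:path}
\pr(v_0,\dots,v_j\text{ is a path}\mid\text{weights})\le\prod_{k=1}^j\frac{CW_{v_{k-1}}W_{v_k}}{n}.
\end{equation}
A \emph{profile} is a sequence of powers of two $w_k\in[1,n]$, and a path has this profile if $W_{v_k}\in[w_k,2w_k)$ for all $k$. A weight lies in this interval with probability $O(w_k^{-1-\beta})$, and $\E[W_s]=O(1)$. Consider the paths from $s$ with profile $(w_1,\dots,w_j)$, and the paths of length $j$ from $s_0$ to $s_1$ whose inner vertices have profile $(w_1,\dots,w_{j-1})$. By~\eqref{eq:path}, their expected numbers are at most $C^{j+1}$ times
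\begin{equation}\label{eq:profiles}
w_j^{-\beta}\prod_{k=1}^{j-1}w_k^{1-\beta}\qquad\text{and}\qquad\frac1n\prod_{k=1}^{j-1}w_k^{1-\beta},
\end{equation}
respectively. There are at most $(2\log n)^{L+1}$ profiles. By Markov's inequality, whp none of these counts exceeds the corresponding expression in~\eqref{eq:profiles} by more than a factor $(\log n)^{2L}=n^{\Delta/2}$.

A profile that occurs has count at least one, which gives (C1) and (C2). If a profile contains a path with $\sigma_j\le x$, then the last vertices of all its paths have total weight at most $2n^{\Delta/2}\prod_{k\le j}w_k^{1-\beta}\le2n^{x+\Delta/2}$. Summing over profiles gives (C3).
\end{proof}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:correct} and~\ref{sec:runtime} we assume~\eqref{eq:dichotomy} and the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:count}. Apart from the sampling in Algorithm~\ref{alg:prep}, the arguments in these two sections are deterministic.

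\subsection{Correctness}\label{sec:correct}

Put $\phi(a)=\min\{a/\beta,h\}$. A step from $u$ to a neighbor $v$ is \emph{steep} if
\[
a(v)\ge\phi(a(u))-\kappa/2,
\]
and a walk is steep if all its steps are. The next lemma says that the algorithm sees all steep steps, that such steps exist, and that sufficiently high climbs can be joined.

\begin{lemma}\label{lem:steep}
In a typical graph the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the step from $u$ to $v$ is steep, then $v$ is among the first $K$ entries of the degree-sorted list of $u$.
\item If $\phi(a(u))\ge\eps/\beta$, then $u$ has at least $\log^{3/2}n$ neighbors of height at least $\phi(a(u))-\eps/\beta$. The steps to them are steep.
\item If $\phi(a(u))+\phi(a(u'))\ge1+2\eps/\beta$, then there are steep steps from $u$ to some $v$ and from $u'$ to some $v'$ such that $vv'$ is an edge and $a(v)+a(v')\ge1$.
\end{enumerate}
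\end{lemma}

\begin{proof}
(a) By (T2), $v$ and all entries before it have height at least $\phi(a(u))-\kappa/2-2\eps$. If $\phi(a(u))=a(u)/\beta$, then (T3) bounds their number by $n^{\beta\kappa/2+O(\eps)}$. Otherwise (T1) bounds it by $n^{(1+\beta)\kappa/2+O(\eps)}$. Both are at most $K$ by~\eqref{eq:scales}.

(b) Apply (T4) with $x=\phi(a(u))-\eps/\beta$, for which $y\ge\eps$.

(c) Both values of $\phi$ are at least $1-h$, so (b) applies to $u$ and $u'$. Apply (T5) to the two resulting sets of neighbors.
\end{proof}

Let $H_j$ be the largest height reached from $s_0$ by a steep walk of length at most $j$. Let $i$ be the least $j$ with $H_j>\beta h+\eps$, or $i=\infty$ if there is none. Then $i\ge1$. Define $H'_j$ and $i'$ in the same way from $s_1$. Everything proved for $s_0$ also applies to $s_1$.

Lemma~\ref{lem:steep}(b) gives
\begin{equation}\label{eq:climb}
H_{j+1}\ge\phi(H_j)-\eps/\beta\qquad\text{for all }j,
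\end{equation}
the inequality being trivial when its right side is negative. By the definition of $i$, it follows that
\begin{equation}\label{eq:uncapped}
\phi(H_j)\ge(H_j-\eps)/\beta\quad\text{and}\quad H_{j+1}\ge(H_j-2\eps)/\beta\qquad\text{for }j<i.
\end{equation}
We now compare climbing with an arbitrary path. This is the main step of the proof.

\begin{lemma}\label{lem:gap}
Let $s_0=v_0,\dots,v_p$ be a path with $1\le p\le\min\{i,L\}$. Then
\[
\phi(H_{p-1})\ge\sigma_p-3\Delta/\beta.
\]
If the path is not steep, then even $\phi(H_{p-1})\ge\sigma_p+(1-\beta)\kappa/3$.
\end{lemma}

\begin{proof}
For $0\le j<p$ define
\[
g_j=H_j-\sigma_j,\qquad\delta_j=H_j/\beta-a(v_{j+1}),\qquad G_j=H_j/\beta-\sigma_{j+1}.
\]
The definition of the load and (C2) give, respectively,
\begin{equation}\label{eq:gap}
G_j=g_j+(1-\beta)\delta_j\qquad\text{and}\qquad\beta\delta_j\ge g_j-\Delta.
\end{equation}
Suppose that $j+1<p$ and that the first $j+1$ steps are steep. Then $H_{j+1}\ge a(v_{j+1})$. Average this inequality and the second one in~\eqref{eq:uncapped}, with coefficients $1-\beta$ and $\beta$, to get
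\[
H_{j+1}\ge(1-\beta)a(v_{j+1})+H_j-2\eps.
\]
In other words, $g_{j+1}\ge g_j-2\eps$. Since $g_0\ge0$, we have $g_j\ge-\Delta$ whenever $j<p$ and the first $j$ steps are steep.

If the whole path is steep, then~\eqref{eq:gap} gives
\[
G_{p-1}\ge-\Delta-2(1-\beta)\Delta/\beta\ge-2\Delta/\beta,
\]
and the first claim follows from~\eqref{eq:uncapped}.

Otherwise, let the first step that is not steep go from $v_k$ to $v_{k+1}$. Then $a(v_k)\le H_k$, so $\delta_k>\kappa/2$. We claim that
\begin{equation}\label{eq:margin}
G_j\ge(1-\beta)\kappa/2-\Delta-2(j-k)\eps/\beta\qquad\text{for }k\le j<p.
\end{equation}
For $j=k$ this follows from $g_k\ge-\Delta$ and~\eqref{eq:gap}. For $j>k$, \eqref{eq:uncapped} gives $g_j\ge G_{j-1}-2\eps/\beta$. By induction and~\eqref{eq:scales}, this is at least $\Delta$. Now~\eqref{eq:gap} yields $\delta_j\ge0$ and then $G_j\ge g_j$, which proves~\eqref{eq:margin}. Taking $j=p-1$ and using~\eqref{eq:scales} and~\eqref{eq:uncapped} proves the second claim, and with it the first.
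\end{proof}

\begin{theorem}\label{thm:structure}
Assume the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:count}, and let $1\le\ell=\dist(s_0,s_1)\le L$. Then some shortest path consists of a steep walk from $s_0$ to a vertex $v$, an edge $vv'$, and the reverse of a steep walk from $s_1$ to $v'$, where $a(v)+a(v')\ge1-L\kappa$.
\end{theorem}

\begin{proof}
It suffices to find a walk of this form of length at most $\ell$, since such a walk is a shortest path.

First suppose that $\ell\ge i+i'+2$. Steep walks of lengths at most $i$ and $i'$ lead from the endpoints to vertices $u$ and $v'$ of height above $\beta h+\eps$. By (T6) these have a common neighbor $v$ of height at least $h-\eps$. The step from $u$ to $v$ is steep and $a(v)+a(v')\ge1$, as required.

Now suppose that $\ell\le i+i'+1$, and take any shortest path $v_0,\dots,v_\ell$. By (C1) and (T1), it has at least two inner vertices. So we can write $\ell=p+p'+1$ with $1\le p\le i$ and $1\le p'\le i'$. Let $\sigma_p$ and $\sigma'_{p'}$ be the loads of its two halves $v_0,\dots,v_p$ and $v_\ell,\dots,v_{p+1}$. By (C1),
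\begin{equation}\label{eq:load}
\sigma_p+\sigma'_{p'}\ge1-\Delta.
\end{equation}
If one of the halves is not steep, Lemma~\ref{lem:gap} gives
\[
\phi(H_{p-1})+\phi(H'_{p'-1})\ge1+(1-\beta)\kappa/3-O(\Delta)\ge1+2\eps/\beta.
\]
Lemma~\ref{lem:steep}(c) then provides a walk of the required form and of length at most $p+p'+1=\ell$.

If both halves are steep, we keep the path and need only bound the heights of $v_p$ and $v_{p+1}$. For $j<p$ we have $a(v_j)\le H_j\le\beta h+\eps$. Steepness therefore implies
\[
a(v_j)\le\beta a(v_{j+1})+\beta\kappa/2+\eps\le\beta a(v_{j+1})+\kappa/2.
\]
Summing over $0\le j<p$ gives $\sigma_p\le a(v_p)+p\kappa/2$. Likewise $\sigma'_{p'}\le a(v_{p+1})+p'\kappa/2$. With~\eqref{eq:load} we obtain $a(v_p)+a(v_{p+1})\ge1-\Delta-L\kappa/2\ge1-L\kappa$.
\end{proof}

\subsection{Runtime}\label{sec:runtime}

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
The sets $S_0,S_1$ have at most $2K^L$ elements each. Lines~1--6 therefore take time $K^{2L}(\log n)^{O(1)}=\exp(O((\log\log n)^{15/4}))$.

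Suppose that $\dist(s_0,s_1)\le L$. By Lemma~\ref{lem:steep}(a), the vertices $v,v'$ of Theorem~\ref{thm:structure} lie in $S_0$ and $S_1$, with $\dep_0(v)+1+\dep_1(v')\le\dist(s_0,s_1)$. So line~6 returns a shortest path. In the other case of~\eqref{eq:dichotomy}, \textsc{Fallback} reports in polylogarithmic time that there is no path.
\end{proof}

For Theorem~\ref{thm:tradeoff} we also have to bound the cost of the check.

\begin{lemma}\label{lem:check}
Let $r\ge1$ be fixed. If $\ell=\dist(s_0,s_1)\le L$, the check in Section~\ref{sec:check} takes time at most $n^{\beta^r/2+o(1)}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ so small that $x=\beta^r/2+\eta<\beta h$ and $1/2+\eta<h$. Let $j$ and $j'$ be the least indices with $H_j>x$ and $H'_{j'}>x$, possibly infinite. Then $j\le i$ and $j'\le i'$.

Let $1\le k<j$ and $k\le L$. By Lemma~\ref{lem:gap} and~\eqref{eq:climb}, every path of length $k$ from $s_0$ has load at most $H_k+O(\Delta)\le x+o(1)$. By (C3) and (T2), the $k$-th BFS layer around $s_0$ has degree sum at most $n^{x+o(1)}$. This is also true for $k=0$, and the same holds around $s_1$ for $k<j'$.

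Next we show that $\ell\le j+j'+2r+1$. We may assume that $j$ and $j'$ are finite. Induction with~\eqref{eq:climb} gives $H_{j+k}\ge\beta^{r-k}/2+\eta$ for $0\le k<r$. Hence $\phi(H_{j+r-1})\ge1/2+\eta$, and likewise on the other side. Lemma~\ref{lem:steep}(c) proves the inequality.

Thus, as long as the radii sum to less than $\ell-2r-1$, the first is below $j$ or the second is below $j'$. The cheaper of the two expansions then costs at most $n^{x+o(1)}$. There are at most $L$ expansions, and $\eta$ was arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Part (i) was shown in Section~\ref{sec:check}. We prove (ii).

\emph{Preprocessing.} By (T2), every hub has height at least $\gamma/\beta-o(1)$. By (T1) and (T2), the hubs have total degree at most $n^{1-\gamma+o(1)}$. The number of trials is $n^{1-\gamma/\beta+o(1)}$. This gives the time bound.

Let $u$ be a hub. By (T3) and (T2), at most $n^{a(u)-2\eps}\le\deg(u)/2$ of its neighbors have height at least $3\eps/\beta$. So at least $D/2$ of its neighbors have degree $(\log n)^{O(1)}$, and one trial marks $u$ with probability at least $D/(n(\log n)^{O(1)})$. As $K$ exceeds every power of $\log n$, whp all hubs are marked. Each $I(v)$ is then an initial segment of the degree-sorted list of $v$, so \textsc{Top} is computed correctly.

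\emph{Query time.} Let $a(v)\ge\gamma+2\kappa$, and apply (T4) with $x=\gamma/\beta\le1/2$. Since $1-(1+\beta)x\ge(1-\beta)/2$, we have $y\ge2\kappa$. So $v$ has at least $K$ neighbors of height at least $\gamma/\beta$, and these are hubs by (T2). Consequently \textsc{Top} scans only lists of length at most $n^{\gamma+2\kappa+\eps}$. There are $n^{o(1)}$ calls of \textsc{Top} and \textsc{Adj}, so lines~1--6 take time $n^{\gamma+o(1)}$.

\emph{Exactness.} Suppose that $\dist(s_0,s_1)\le L$. The higher end of the edge $vv'$ in Theorem~\ref{thm:structure} has degree at least $n^{1/2-L\kappa/2-\eps}\ge D$, so it is a hub. Hence $\textsc{Adj}(v,v')$ succeeds, and line~6 produces a shortest path. By Lemma~\ref{lem:check} and the choice of $r$, checking it takes time at most $n^{\gamma+o(1)}$. Disconnected endpoints are handled as in the previous proof.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

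Fix $X\in(\beta h,h)$ and put $X'=1-X$, which lies in the same interval. For a large constant $M$, let $m$ be the integer with $X\beta^m\log n\in[M,M/\beta)$. Define the \emph{levels}
\[
x_j=X\beta^{m-j}\qquad(0\le j\le m).
\]
For a constant $\rho>0$, call a walk $u_0,\dots,u_j$ with $j\le m$ \emph{tight for $X$} if
\[
|a(u_k)-x_k|\le\rho_k:=\rho\,\beta^{(m-k)/2}\qquad\text{for all }0\le k\le j.
\]
Define $m'$, $x'_j$ and tightness for $X'$ in the same way. Note that $m,m'=\Theta(\log\log n)$, so $m+m'+1\le L$.

We first show that a constant fraction of pairs have only tight shortest paths. The proof combines (C1) with two standard devices, the truncated path count of~\cite{dmm} and the greedy paths of~\cite{bkl}.

\begin{lemma}\label{lem:forced}
For every $\rho>0$ there are constants $M$ and $c>0$ such that the following holds with probability at least $c$. We have $\dist(s_0,s_1)=m+m'+1$, and on every shortest path the first $m$ steps from $s_0$ are tight for $X$ and the first $m'$ steps from $s_1$ are tight for $X'$.
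\end{lemma}

\begin{proof}
Choose $\eta>0$ small in terms of $\rho,X,\tau$, and then $M$ large. Put $A=x_0\log n\in[M,M/\beta)$, so that $x_j\log n=A\beta^{-j}$. Fix distinct endpoints and condition on
\[
(1+2\eta)A\le\log W_{s_0}\le(1+3\eta)A
\]
and on the corresponding event for $s_1$. The probability of these two events is bounded below by a positive constant. Hence Lemmas~\ref{lem:typical} and~\ref{lem:count} still hold whp under the conditioning.

\emph{No path climbs too fast.} Let $\log\overline w_j=(1+5\eta)A\beta^{-j}-\eta A$. Consider paths $s_0=v_0,\dots,v_j$ that avoid $s_1$, with $W_{v_k}\le\overline w_k$ for $1\le k<j$ and $W_{v_j}>\overline w_j$. We have $\E[W^2;W\le w]=O(w^{1-\beta})$ and $\E[W;W>w]=O(w^{-\beta})$. By~\eqref{eq:path}, the expected number of such paths is at most
\begin{align*}
C^jW_{s_0}\overline w_j^{-\beta}\prod_{k=1}^{j-1}\overline w_k^{1-\beta}
&\le C^j\exp\big(-2\eta A+\beta\eta A-(1-\beta)(j-1)\eta A\big)\\
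&\le\big(Ce^{-(1-\beta)\eta A}\big)^j.
\end{align*}
For large $M$, the sum over $j\ge1$ is at most $1/10$. So with probability at least $9/10$, every path from $s_0$ that avoids $s_1$ satisfies
\begin{equation}\label{eq:envelope}
a(v_j)\le(1+5\eta)x_j\qquad\text{for all its indices }j\le m.
\end{equation}

\emph{Some path climbs fast enough.} Let $\log w_j=(1+\eta)A\beta^{-j}+\eta A+j$, so that $W_{s_0}\ge w_0$. For $1\le j<m$, let $V_j$ be the set of vertices other than the endpoints with weight in $[w_j,2w_j)$. These sets are disjoint. For small $\eta$ we have $w_{m-1}=n^{(1+\eta)\beta X+o(1)}\le\sqrt n$, so whp $|V_j|=\Omega(nw_j^{-1-\beta})$ for all $j$. Condition on such weights.

Starting from $s_0$, repeatedly move to a neighbor in the next set $V_{j+1}$, revealing the positions in that set only at this point. By (P1), the move fails with probability at most
\[
\exp\big(-\Omega(w_jw_{j+1}^{-\beta})\big)=\exp\big(-\Omega(e^{(1-\beta)(\eta A+j)})\big).
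\]
For large $M$ these bounds sum to at most $1/10$. So with probability at least $9/10-o(1)$, a path of length $m-1$ leads from $s_0$ to a vertex $u$ with $a(u)\ge(1+\eta)\beta X$. For small $\eta$, this gives $\phi(a(u))\ge(1+\eta)X$.

\emph{The load has little slack.} With conditional probability at least $1/2$, both statements hold at both endpoints, the graph is typical, and (C1) holds. Lemma~\ref{lem:steep}(c) then gives $\dist(s_0,s_1)\le m+m'+1$. Take a shortest path and remove one edge, leaving halves of lengths $p\le m$ and $p'\le m'$.

For $1\le j\le m$, define the \emph{shortfall} at level $j$ as $(1+5\eta)x_j-a(v_j)$ if $j\le p$, and as $(1+5\eta)x_j$ otherwise. Do the same for the other half. All shortfalls are nonnegative by~\eqref{eq:envelope}. Since $(1-\beta)(\sum_jx_j+\sum_jx'_j)\le X+X'=1$, (C1) bounds their sum by
\[
\frac{5\eta+\Delta}{1-\beta}\le\eta':=\frac{6\eta}{1-\beta}.
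\]
For small $\eta$ we have $\eta'<\min\{X,X'\}$, which forces $p=m$ and $p'=m'$. Moreover, for $0\le j\le m$,
\[
|a(v_j)-x_j|\le\min\{\eta',x_j\}\le\sqrt{\eta'x_j}\le\rho_j,
\]
provided that $\eta\le1/5$ and $\eta'\le\rho^2$. The other half is symmetric.
\end{proof}

Next, each vertex starts few tight walks, and the ends of tight walks are well spread.

\begin{lemma}\label{lem:spread}
In a typical graph, for $1\le j\le m$, every vertex is the start of at most $n^{O(\rho)}$ tight walks of length $j$, and the end of at most $n^{(1+\beta)x_j+O(\rho)}$ of them. The implied constants depend only on $\tau$.
\end{lemma}

\begin{proof}
We use (T3) and $x_k=\beta x_{k+1}$. Given $u_k$, there are at most $n^{2\rho_k+\eps}$ choices for $u_{k+1}$, and at most $n^{(1-\beta^2)x_k+2\rho_k+\eps}$ choices for $u_{k-1}$. Multiply these bounds along the walk, and use
\[
\sum_k\rho_k\le\frac{\rho}{1-\sqrt\beta},\qquad(1-\beta^2)\sum_{k\le j}x_k\le(1+\beta)x_j,\qquad m\eps=o(1).\qedhere
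\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose $X$ and two consecutive levels in the sequence $x_0,\dots,x_m,x'_{m'},\dots,x'_0$, with constant values $z\le z'$, such that
\begin{equation}\label{eq:choice}
\nu<z\qquad\text{and}\qquad\mu+\beta z'<1.
\end{equation}
If $\mu<(4-\tau)/2=1-\beta/2$, take $X=1/2$ and the levels $x_m,x'_{m'}$, so that $z=z'=1/2$. Otherwise, pick $z\in(\nu,1-\mu)$ that is not of the form $h\beta^k$ with $k$ an integer. Since $z<\beta/2<\beta h$, we have $z=X\beta^k$ for some $X\in(\beta h,h)$ and $k\ge1$. Take the levels $x_{m-k}=z$ and $x_{m-k+1}=z'=z/\beta$.

Let $U$ be the set of last vertices of all tight walks that start at the appropriate endpoint and stop at one of the two chosen levels. By Lemma~\ref{lem:forced}, with probability bounded away from zero, the endpoints are connected and every shortest path contains an edge with both ends in $U$. It remains to show that, for small $\rho$, whp no such edge is read.

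Fix a typical graph and its weights, and fix the random bits of the algorithm. We may even reveal the graph to the algorithm, hiding only the orders of the lists. By Lemma~\ref{lem:spread}, a given vertex $u$ enters $U$ at a level of value $x\in\{z,z'\}$ with probability at most $n^{(1+\beta)x-1+O(\rho)}$ over the endpoints. If this probability is positive, then $\deg(u)\ge n^{x-\rho-\eps}$ by (T2). So there is a constant $B$, depending only on $\tau$, such that
\begin{equation}\label{eq:U}
|U|\le n^{B\rho},\qquad\min_{u\in U}\deg(u)\ge n^{z-B\rho},\qquad\pr(u\in U)\le\deg(u)\,n^{\beta z'-1+B\rho}\ \text{ for all }u.
\end{equation}
By~\eqref{eq:choice} we can choose $\rho$ with $4B\rho<\min\{z-\nu,\,1-\mu-\beta z'\}$. Put $\lambda=n^{-3B\rho}$.

We may assume that no entry is read twice. Given the history, any unread entry of the list of $u$ is uniform among the neighbors not yet seen in that list. We can therefore generate the run as follows. Draw independent uniform orderings $\pi_u$ of the neighborhoods, independently of the endpoints, and answer the $k$-th read in the list of $u$ by $\pi_u(k)$.

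By~\eqref{eq:U}, the probability that there are $u,v\in U$ with $v$ among the first $\lambda\deg(u)$ elements of $\pi_u$ is at most $n^{2B\rho}\lambda=o(1)$. So it suffices to show that whp at most $\lambda\deg(u)$ entries are read at each $u\in U$.

Let $R$ be the set of vertices $u$ at which the preprocessing reads more than $\lambda\deg(u)/2$ entries. This set is independent of the endpoints, and its total degree is at most $2n^\mu/\lambda$. By~\eqref{eq:U},
\[
\pr(U\cap R\ne\emptyset)\le2n^{\mu+\beta z'-1+4B\rho}=o(1).
\]
Finally, the query reads at most $n^\nu\le n^{z-4B\rho}/2\le\lambda\deg(u)/2$ further entries at each $u\in U$. Hence whp no edge with both ends in $U$ is read.
\end{proof}

\begin{thebibliography}{99}
\bibitem{adamic} L.~Adamic, R.~Lukose, A.~Puniyani, and B.~Huberman. Search in power-law networks. \emph{Physical Review E}, 64, 2001.
\bibitem{pll} T.~Akiba, Y.~Iwata, and Y.~Yoshida. Fast exact shortest-path distance queries on large networks by pruned landmark labeling. In \emph{SIGMOD}, 2013.
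\bibitem{alon} N.~Alon, A.~Gr{\o}nlund, S.~F. J{\o}rgensen, and K.~G. Larsen. Sublinear time shortest path in expander graphs. In \emph{MFCS}, 2024.
\bibitem{wormhole} S.~Basu, N.~K\=oshima, T.~Eden, O.~Ben-Eliezer, and C.~Seshadhri. A sublinear algorithm for approximate shortest paths in large networks. In \emph{WSDM}, 2025. arXiv:2406.08624.
\bibitem{hyperbolic} T.~Bl\"asius, C.~Freiberger, T.~Friedrich, M.~Katzmann, F.~Montenegro-Retana, and M.~Thieffry. Efficient shortest paths in scale-free networks with underlying hyperbolic geometry. arXiv:1805.03253.
\bibitem{kadabra} M.~Borassi and E.~Natale. KADABRA is an ADaptive Algorithm for Betweenness via Random Approximation. arXiv:1604.08553.
\bibitem{bkl} K.~Bringmann, R.~Keusch, and J.~Lengler. Average distance in a general class of scale-free networks with underlying geometry. arXiv:1602.05712.
\bibitem{girg} K.~Bringmann, R.~Keusch, and J.~Lengler. Geometric inhomogeneous random graphs. \emph{Theoretical Computer Science}, 760, 2019.
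\bibitem{cerf} S.~Cerf, B.~Dayan, U.~De~Ambroggio, M.~Kaufmann, J.~Lengler, and U.~Schaller. Balanced bidirectional breadth-first search on scale-free networks. arXiv:2410.22186.
\bibitem{cstw} W.~Chen, C.~Sommer, S.-H. Teng, and Y.~Wang. A compact routing scheme and approximate distance oracle for power-law graphs. \emph{ACM Transactions on Algorithms}, 9, 2012.
\bibitem{chunglu} F.~Chung and L.~Lu. The average distances in random graphs with given expected degrees. \emph{Proceedings of the National Academy of Sciences}, 99, 2002.
\bibitem{dmm} S.~Dereich, C.~M\"onch, and P.~M\"orters. Typical distances in ultrasmall random networks. \emph{Advances in Applied Probability}, 44, 2012.
\bibitem{dp} D.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.
\bibitem{hhz} R.~van~der Hofstad, G.~Hooghiemstra, and D.~Znamenski. Distances in random graphs with finite mean and infinite variance degrees. \emph{Electronic Journal of Probability}, 12, 2007.
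\bibitem{ultrasmall} R.~van~der Hofstad and J.~Komj\'athy. When is a scale-free graph ultra-small? arXiv:1611.03639.
\bibitem{mao} J.~Mao. A simple and practical $o(\sqrt n)$-time algorithm for shortest paths in power law graphs. arXiv:2608.19538.
\bibitem{pohl} I.~Pohl. \emph{Bi-directional and Heuristic Search in Path Problems}. PhD thesis, Stanford University, 1969.
\bibitem{reittu} H.~Reittu and I.~Norros. On the power-law random graph model of massive data networks. \emph{Performance Evaluation}, 55, 2004.
\bibitem{zyg} H.~Zhang, H.~Yu, and A.~Goel. Pruning based distance sketches with provable guarantees on random graphs. arXiv:1712.08709.
\end{thebibliography}

\end{document}
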